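# A Short Proof of the $r$-Robustness of $k$-Circulant Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Usevitch and Panagou showed that for $1\le k\le n-1$ the circulant digraph $C_n(1,\dots,k)$ is $\lceil k/2\rceil$-robust, and that it is $\lceil n/2\rceil$-robust when $k=n-1$. We prove this theorem in a few lines, directly from the definitions. Of two disjoint nonempty sets of nodes, one contains at most half of the last $k$ nodes, and the smallest node of that set has enough in-neighbors outside it. The same observation shows that the exact robustness is $\lceil k/2\rceil$ for even $n$ and $\lfloor k/2\rfloor+1$ for odd $n$. It also improves the lower bound that those authors gave for $(r,s)$-robustness.

## I. Introduction

Whether a network can reach consensus despite misbehaving agents depends on its communication graph. For the W-MSR algorithm, in which each agent discards extreme values before averaging, the relevant graph properties are $r$-robustness and $(r,s)$-robustness [1], [2]. On a fixed network, $(2F+1)$-robustness suffices when each normal agent has at most $F$ malicious in-neighbors. When there are at most $F$ malicious agents in total, $(F+1,F+1)$-robustness is necessary and sufficient [2].

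These properties are hard to verify: deciding $r$-robustness is coNP-complete [3]. One response has been to compute robustness by integer programming [4]. Another has been to find families of graphs whose robustness is known in advance, such as the random and geometric graphs of [3] and the formations of [5]. Usevitch and Panagou [6] supplied a directed family. They showed that if each node on a ring listens to its $k$ predecessors, the network is $\lceil k/2\rceil$-robust. Their proof, the only one known to us, is by contradiction and uses a system of inequalities for two overlapping in-neighbor sets.

In this paper we prove their theorem in full by applying the pigeonhole principle once and examining a single node. The proof uses no induction, contradiction or outside result, and it does not require the two sets in the definition of robustness to cover the graph. Its ingredients have precedents in [3] and especially in [7], which we describe in Section III-A. As by-products we determine the exact $r$-robustness for all $1\le k\le n-1$, and we raise the guaranteed level of $(r,r)$-robustness from about $k/4$ to $\lfloor (2k+4)/5\rfloor$.

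Section II fixes notation. Section III reviews the earlier arguments and gives the proofs. Section IV contains examples, and Section V concludes.

## II. Notation, Circulant Graphs, and $r$-Robustness

### A. Graph Theory Notation

All digraphs have node set $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. We write $K_i$ for the set of in-neighbors of node $i$. Nodes are compared as ordinary integers, so every nonempty set of nodes has a smallest element.

**Definition 1.** For $1\le k\le n-1$, the *$k$-circulant digraph* $C_n(1,\dots,k)$ is the digraph in which $K_i$ consists of the $k$ nodes congruent to $i-1,\dots,i-k$ modulo $n$.

### B. Reachability, $r$-Robustness, and $(r,s)$-Robustness

The following notions are from [1], [2]. For $S\subseteq\mathcal V$ and an integer $r\ge0$, put
$$\mathcal X_S^r=\{i\in S: |K_i\setminus S|\ge r\}.$$

**Definition 2.** A set $S$ is *$r$-reachable* if $\mathcal X_S^r\neq\emptyset$. A digraph is *$r$-robust* if, whenever $S_1,S_2\subseteq \mathcal V$ are nonempty and disjoint, at least one of them is $r$-reachable.

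**Definition 3.** Let $1\le s\le n$. A digraph is *$(r,s)$-robust* if all nonempty disjoint $S_1,S_2\subseteq\mathcal V$ satisfy at least one of
$$\mathcal X_{S_1}^r=S_1,\qquad \mathcal X_{S_2}^r=S_2,\qquad |\mathcal X_{S_1}^r|+|\mathcal X_{S_2}^r|\ge s .$$

## III. Robustness of Circulant Graphs

### A. Earlier Arguments

The proof in [6] begins by restricting attention to pairs with $S_1\cup S_2=\mathcal V$. It then supposes that robustness fails, selects a node of $S_1$ and the next node of $S_2$, and introduces four counts for blocks of their in-neighbors. Inequalities among these counts give the bound. The case $k=n-1$ is quoted from [2].

The initial restriction needs justification, because it is not valid for arbitrary digraphs. Take three nodes and the two edges $(1,3)$ and $(2,3)$. In every partition into two nonempty sets, the set containing node 3 is 1-reachable, yet neither $\{1\}$ nor $\{2\}$ is. We do not use this restriction.

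Two other arguments are closer to ours. For undirected one-dimensional geometric graphs, Zhang, Fata and Sundaram [3, Theorem 4] fix an interval and count the nodes of each set in it. If a set misses the interval, they examine a node of the set nearest to it.

Closer still is a later result of Usevitch and Panagou on leader-follower consensus [7, Theorem 3]. It states that if a block of at most $k$ consecutive nodes of $C_n(1,\dots,k)$ contains $2F+1$ leaders, then every nonempty set of non-leaders is $(2F+1)$-reachable. The proof moves forward from the block, by induction, to the first node of the set. Inequality (2) below is in substance that statement, and the idea of examining the first node after a block should be credited to [7]. That paper quotes the $\lceil k/2\rceil$ bound from [6] and does not rederive it. Our contribution is to replace the induction by one inclusion, and to observe that the pigeonhole principle then gives the theorem of [6].

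### B. $r$-Robustness of Circulant Digraphs

**Theorem 1** (Usevitch and Panagou [6])**.** *For $1\le k\le n-1$, the digraph $C_n(1,\dots,k)$ is $\lceil k/2\rceil$-robust. If $k=n-1$, it is $\lceil n/2\rceil$-robust.*

*Proof.* Let $W=\{n-k+1,\dots,n\}$ be the last $k$ nodes. An in-neighbor of $i$ has the form $i-a$ or $n+i-a$ with $1\le a\le k$, so
$$\text{every in-neighbor of } i \text{ is smaller than } i \text{ or lies in } W. \tag{1}$$
If $i$ is the smallest node of a set $S$, then (1) gives $K_i\cap S\subseteq W\cap S$, and hence
$$|K_i\setminus S|\ \ge\ k-|W\cap S|. \tag{2}$$
Of two disjoint nonempty sets, one has at most $\lfloor k/2\rfloor$ nodes in $W$. By (2), that set is $\lceil k/2\rceil$-reachable.

If $k=n-1$, take the smaller of the two sets instead. At least $\lceil n/2\rceil$ nodes lie outside it, and all of them are in-neighbors of each of its nodes. ∎

This completes the proof of the main theorem. The rest of the section draws further consequences from (1) and (2). Since $W=K_1$ and rotations of the labels preserve the digraph, we may arrange that $W=K_v$ for any chosen node $v$. Choosing $v$ by averaging gives the exact robustness.

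**Theorem 2.** *For $1\le k\le n-1$, the largest $r$ for which $C_n(1,\dots,k)$ is $r$-robust is $\lceil k/2\rceil$ if $n$ is even, and $\lfloor k/2\rfloor+1$ if $n$ is odd.*

*Proof.* For even $n$ the lower bound is Theorem 1. For odd $n$, let $S$ be the smaller of two disjoint nonempty sets, so that $|S|<n/2$. Each node belongs to exactly $k$ of the sets $K_v$, and therefore
$$\sum_{v\in\mathcal V}|K_v\cap S|=k|S|<\frac{kn}{2}.$$
Thus $|K_v\cap S|<k/2$ for some $v$. Rotate the labels so that $K_v=W$. By (2), some node of $S$ has more than $k/2$ in-neighbors outside $S$, hence at least $\lfloor k/2\rfloor+1$.

For the upper bound, let $S_1$ consist of the odd nodes and $S_2$ of the even nodes. If $n$ is even, the node congruent to $i-a$ differs in parity from $i$ exactly when $a$ is odd. Every node then has exactly $\lceil k/2\rceil$ in-neighbors outside its own set.

If $n$ is odd, note that $K_i$ is a disjoint union of at most two intervals of integers. An interval of $\ell$ integers contains at most $(\ell+1)/2$ of either parity. So every node has at most $(k+2)/2$ in-neighbors outside its own set, hence at most $\lfloor k/2\rfloor+1$. ∎

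### C. $(r,s)$-Robustness of Circulant Digraphs

In [6], $(r,s)$-robustness is deduced from Theorem 1 by a general lemma relating the two notions. A stronger bound follows by applying (1) to the first few nodes of a set.

**Theorem 3.** *Let $1\le k\le n-1$ and $1\le r\le\lceil k/2\rceil$, and put $d=k-2r+2$. Then $C_n(1,\dots,k)$ is $(r,s)$-robust for $1\le s\le\min\{2d,n\}$.*

*Proof.* Let $S_1,S_2$ be nonempty and disjoint, with $\mathcal X^r_{S_1}\ne S_1$ and $\mathcal X^r_{S_2}\ne S_2$. Choose $v\in S_1\setminus\mathcal X^r_{S_1}$ and rotate the labels so that $K_v=W$. Then
$$|W\cap S_2|\le|K_v\setminus S_1|\le r-1.$$
If $i$ is the $t$-th smallest node of $S_2$ and $t\le d$, then (1) gives
$$|K_i\setminus S_2|\ \ge\ k-(t-1)-(r-1)\ \ge\ r,$$
so $i\in\mathcal X^r_{S_2}$. Since $\mathcal X^r_{S_2}\ne S_2$, it follows that $|S_2|>d$ and $|\mathcal X^r_{S_2}|\ge d$. Exchanging the two sets gives $|\mathcal X^r_{S_1}|\ge d$. The sum is therefore at least $2d\ge s$. ∎

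**Corollary 1.** *For $1\le k\le n-1$, the digraph $C_n(1,\dots,k)$ is $(q,q)$-robust with $q=\lfloor(2k+4)/5\rfloor$.*

*Proof.* We have $q\ge1$, and $5q\le2k+4$ is equivalent to $q\le2(k-2q+2)$. In particular $k-2q+2\ge1$, so $q\le\lceil k/2\rceil\le n$. Apply Theorem 3 with $r=s=q$. ∎

The corresponding values in [6, Corollary 1] are $\lfloor(k+2)/4\rfloor$ for even $k$ and $\lfloor(k+3)/4\rfloor$ for odd $k$. Neither exceeds $q$, so that corollary is recovered as well.

## IV. Examples and Discussion

To illustrate the proof of Theorem 1, consider $C_{15}(1,\dots,6)$, where $W=\{10,\dots,15\}$. Let $S_1=\{1,2,10,11,12,13\}$ and $S_2=\{3,4,14,15\}$. The set $S_2$ has two nodes in $W$, and its smallest node is 3. Of the six in-neighbors of node 3, the four nodes $12,13,1,2$ lie outside $S_2$, as (2) requires. It does not matter that nodes $5,\dots,9$ belong to neither set.

For the two networks simulated in [6], the results compare as follows.

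| Digraph | Guaranteed by [6] | Exact $r$ (Theorem 2) | Corollary 1 |
|---|---|---|---|
| $C_{15}(1,\dots,6)$ | 3-robust, $(2,2)$-robust | 4 | $(3,3)$-robust |
| $C_{15}(1,\dots,9)$ | 5-robust, $(3,3)$-robust | 5 | $(4,4)$-robust |

The proof also shows which feature of these graphs is responsible for their robustness. Suppose a digraph has minimum in-degree $\delta$, and let $W$ be any set of nodes that meets every directed cycle. Label the nodes outside $W$ first, in topological order, and the nodes of $W$ last. Then (1) holds, and so does (2) with $\delta$ in place of $k$. The digraph is therefore $(\delta-\lfloor|W|/2\rfloor)$-robust whenever this number is nonnegative. The $k$-circulant digraphs have $\delta=|W|=k$.

## V. Conclusion and Future Work

The $\lceil k/2\rceil$-robustness of $C_n(1,\dots,k)$ follows from examining the smallest node of a set that holds at most half of the last $k$ nodes. The same observation gives the exact $r$-robustness and an improved bound on $(r,s)$-robustness. We do not claim that Theorem 3 is sharp, and we leave the largest $s$ for given $n$, $k$ and $r$ to future work.
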